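# Distributed Signal Detection with Quantum Communication

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $n$ users holds one sample from a $d$-dimensional spherical Gaussian, and a server must decide whether the mean is zero or has norm at least $\varepsilon$. With public coins and one $\ell$-bit message per user, this takes $\Theta(d/(\sqrt{\ell}\varepsilon^2))$ users. We determine how far quantum resources reduce this number, for all $\ell$ above a polylogarithmic threshold. If each user may exchange $\ell$ qubits with the server, the sample complexity is $\tilde\Theta\big((d/(\ell\varepsilon^2))^{2/3}+\sqrt d/\varepsilon^2\big)$. Our protocol contacts each user at most twice and needs no prior entanglement, while the lower bound allows any number of rounds and any entanglement. If each user is contacted only once, the sample complexity is $\tilde\Theta\big((d/(\sqrt\ell\varepsilon^2))^{4/5}+\sqrt d/\varepsilon^2\big)$, and entangled users attain it with simultaneous classical messages.

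**Keywords:** Signal detection, Gaussian mean testing, communication constraints, quantum communication, entanglement, interactive protocols

## 1. Introduction

In *Gaussian mean testing* we are given $\varepsilon\in(0,1]$ and independent samples $X_1,\dots,X_n$ from $\mathcal G(\mu,\mathbb I_d)$. We must accept if $\mu=0$ and reject if $\|\mu\|\ge\varepsilon$, each with probability at least $9/10$. A centralized test needs $\Theta(\sqrt d/\varepsilon^2)$ samples (see, e.g., Baraud, 2002).

Acharya, Canonne and Tyagi (2020) studied the version in which each sample belongs to a different user, who can send only $\ell\le d$ bits to a server. They gave a private-coin protocol with $O(\min(d^{3/2}/(\ell\varepsilon^2),d/\varepsilon^4))$ users and a public-coin protocol with $O(d/(\sqrt\ell\varepsilon^2))$ users. Szabó, Vuursteen and van Zanten (2023) confirmed their conjecture that both are optimal.

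So a resource that is independent of the data can polynomially reduce the amount of data needed. Public coins, however, are not the strongest resource that physics allows. In this paper the samples remain classical, but the parties may share entanglement and exchange qubits. We ask how many users are then required.

**Our results.** A *visit* consists of a message from the server to a user and that user's reply. We consider three kinds of protocols, defined fully in Section 2.

- In a *simultaneous* protocol, each user sends $\ell$ classical bits and receives nothing.
- In a *one-visit* protocol, each user is visited once and replies with $\ell$ qubits.
- In an *interactive* protocol, each user sends and receives $\ell$ qubits in total, over any number of rounds.

All three may use public coins and prior entanglement. Below, $C_0$ is an absolute constant.

**Theorem 1 (Two-Visit Upper Bound)** *For $C_0\log^2(2d/\varepsilon)\le\ell\le d$, Gaussian mean testing has an interactive protocol with*
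$$n=O\left(\Big(\frac{d\log d}{\ell\varepsilon^2}\Big)^{2/3}+\frac{\sqrt d}{\varepsilon^2}\right)$$
*users. It visits each user at most twice and uses no prior entanglement.*

**Theorem 2 (Simultaneous Upper Bound)** *For $C_0\log^2(2d/\varepsilon)\le\ell\le d$, Gaussian mean testing has a simultaneous protocol with*
$$n=O\left(\Big(\frac{d\sqrt{\log d}}{\sqrt\ell\,\varepsilon^2}\Big)^{4/5}+\frac{\sqrt d}{\varepsilon^2}\right)$$
*users.*

Both bounds are optimal apart from the factors $(\log d)^{2/3}$ and $(\log d)^{2/5}$.

**Theorem 3 (Interactive Lower Bound)** *For every $\ell\ge1$, any interactive protocol for Gaussian mean testing needs*
$$n=\Omega\left(\Big(\frac{d}{\ell\varepsilon^2}\Big)^{2/3}+\frac{\sqrt d}{\varepsilon^2}\right)$$
*users.*

**Theorem 4 (One-Visit Lower Bound)** *For every $\ell\ge1$, any one-visit protocol for Gaussian mean testing needs*
$$n=\Omega\left(\Big(\frac{d}{\sqrt\ell\,\varepsilon^2}\Big)^{4/5}+\frac{\sqrt d}{\varepsilon^2}\right)$$
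*users, however long the server's messages are.*

The table compares the settings, ignoring logarithmic factors.

| Setting | Users, for $\varepsilon=1$ and polylogarithmic $\ell$ | Least $\ell$ giving the centralized rate |
|---|---|---|
| Classical, simultaneous, public coins (known) | $d$ | $d$ |
| Quantum, simultaneous or one visit | $d^{4/5}$ | $1+d^{3/4}\varepsilon$ |
| Quantum, two visits or unlimited rounds | $d^{2/3}$ | $1+d^{1/4}\varepsilon$ |

Entanglement thus gives a polynomial gain over public coins, and a second visit gives another. Further visits gain at most a logarithmic factor. For $\varepsilon\le d^{-1/4}$, polylogarithmically many qubits per user already give the centralized sample complexity.

Here is an informal explanation of the exponents. A signal of norm $\varepsilon$ increases $\|\sum_jX_j\|^2$ by a relative amount $n\varepsilon^2/d$. The server can accumulate $\sum_jX_j$ as the amplitude of a coherent state with $N\approx\ell\sqrt n$ photons, although no message carries more than about $\ell$ photons. Counting the photons gives relative precision $1/\sqrt N$, and this corresponds to the exponent $4/5$. A second visit lets the server turn a quadratic statistic into a phase. That gives relative precision $1/N$ and the exponent $2/3$.

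**Related work.** The closest statistical results are the two papers cited above. Canonne and Nimitt (2026) extend the classical protocols to limited shared randomness and heterogeneous users. Lower bounds for classical interactive detection problems were developed by Shamir (2014), Braverman et al. (2016) and Hadar et al. (2019).

Quantum communication advantages for learning from classical data appear in Grover (1997), Tang et al. (2022) and Gilboa et al. (2023). Jung, Nam and Lee (2026) use entanglement for locally private testing. Chen et al. (2026) study distributed testing when the samples are themselves quantum states. We know of no published bounds for Gaussian mean testing in our quantum models.

Our protocols build on several known ideas. Encoding vectors in coherent states with few photons is due to Arrazola and Lütkenhaus (2014). The phase produced by a loop of displacements underlies the gates of Sørensen and Mølmer (2000), and Zhao, Yang and Chiribella (2020) use it to measure a product of two average displacements. The statistic that we read this way is the one used by Diakonikolas, Kane and Pensia (2023). The simultaneous protocol combines a bounded-message form of distributed displacement sensing (Zhuang, Zhang and Shapiro, 2018) with the Fourier readout of Jordan (2005) and the random projection of Acharya et al. (2020).

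For Theorem 3 we use the factorization of two-party quantum protocols (Yao, 1993; Kremer, 1995; Linial and Shraibman, 2009) and a polynomial approximation in the manner of Nayak and Wu (1999) and Razborov (2003). For Theorem 4 we bound a divergence by mutual information, as Hadar et al. (2019) do for two classical parties. The main step is Lemma 10, whose averaging over revealed noise resembles the pinning argument of Montanari (2008).

## 2. Preliminaries

Norms are Euclidean, and logarithms are natural unless marked otherwise. We write $X_j=\mu+Z_j$, where the $Z_j$ are independent standard Gaussian vectors.

**Protocols.** Before seeing the samples, the parties may share public coins and an arbitrary entangled state. Quantum registers have arbitrary finite dimension. A user's operations may depend measurably on its own sample, and the server announces the decision.

In a simultaneous protocol, each user measures its share of the state and sends the $\ell$-bit outcome. In a one-visit protocol, the server visits users $1,\dots,n$ in order, sending each a register of any size and receiving $\ell$ qubits. In an interactive protocol, each user has a fixed sequence of incoming and outgoing messages, of total length at most $\ell$ qubits. The server may interleave these conversations arbitrarily. A simultaneous protocol is a special case of both other kinds.

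**Coherent states.** We need the following standard facts (Weedbrook et al., 2012). The Fock space $\mathcal F_k$ is the direct sum of the symmetric tensor powers of $\mathbb C^k$. The $r$-th summand is the space of $r$ *photons*. The subspace with at most $m$ photons has dimension $\binom{k+m}{m}\le(k+1)^m$.

For $\alpha\in\mathbb C^k$, the *coherent state* with amplitude $\alpha$ is
$$|\alpha\rangle=e^{-\|\alpha\|^2/2}\bigoplus_{r\ge0}\alpha^{\otimes r}/\sqrt{r!}.$$
Its photon number is Poisson with mean $\|\alpha\|^2$. Hence
$$\|\alpha\|\le\sqrt m/4\quad\Longrightarrow\quad\Pr[\text{more than }m\text{ photons}]\le(e/16)^m\le e^{-m}.\tag{1}$$

Let $\langle\alpha,w\rangle=\sum_r\bar\alpha_rw_r$. For $w\in\mathbb C^k$, $|\omega|=1$, $s\in[0,1]$ and $c=\sqrt{1-s^2}$, the following formulas define unitary operators, called a displacement, a rotation and a beam splitter:
$$D(w)|\alpha\rangle=e^{i\operatorname{Im}\langle\alpha,w\rangle}|\alpha+w\rangle,\qquad R_\omega|\alpha\rangle=|\omega\alpha\rangle,\qquad B_s|\alpha\rangle|\beta\rangle=|c\alpha-s\beta\rangle|s\alpha+c\beta\rangle .$$
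They satisfy $R_\omega D(w)R_{\bar\omega}=D(\omega w)$. For real vectors $a,b$, the first formula gives
$$D(-a)D(ib)|a\rangle=e^{2i\langle a,b\rangle}|ib\rangle,\qquad D(-ib)D(a)|ib\rangle=e^{-2i\langle a,b\rangle}|a\rangle.\tag{2}$$

We first describe *ideal* protocols that transmit whole Fock spaces, and then truncate the messages.

**Lemma 5 (Truncation)** *Fix the inputs and coins of an ideal protocol that starts in a pure state, applies unitaries, sends $M$ registers $\mathcal F_k$, and ends with a measurement. Suppose each register, when sent, has more than $m$ photons with probability at most $\beta$.*

*Let each sender instead measure whether there are at most $m$ photons, and send $|0\rangle$ if there are more. Then each message fits in $m\lceil\log_2(k+1)\rceil$ qubits, and the probability of any final event changes by at most $2M\sqrt\beta$.*

**Proof** Let $\psi$ be the ideal final vector, and let $\psi'$ be the unnormalized final vector when all checks succeed. Inserting the $M$ projections one at a time, starting from the last, gives $\|\psi-\psi'\|\le M\sqrt\beta$. An event with projection $E$ now has probability at least $\|E\psi'\|^2\ge\|E\psi\|^2-2M\sqrt\beta$. The same holds for its complement. ∎

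**Entropy.** Let $Q$ be a register whose state depends on a classical variable $U$. We write $H(Q\mid U)$ for the expected von Neumann entropy of its state given $U$. Conditional entropy and mutual information are defined from this as usual, and $\mathrm{KL}$ denotes relative entropy. We use data processing, Pinsker's inequality and the following facts (Wilde, 2017).

- If $Y$ has $\ell$ qubits and $R$ is any register, then $|H(Y\mid R,U)|\le\ell\log2$.
- Conditioning on a further classical variable does not increase $H(Y\mid R,U)$.
- If $U$ is independent of $\mu$, then $I(\mu;Q)\le I(\mu;Q\mid U)$.

### 2.1. Lower bound framework

Set $v=100\varepsilon^2/d$. Let $\mathbf P_0$ be the law of the samples when $\mu=0$, and let $\mathbf P_1$ be their law when $\mu\sim\mathcal G(0,v\mathbb I_d)$. A Chernoff bound gives $\Pr[\|\mu\|<\varepsilon]\le(e/100)^{d/2}<1/5$. So a correct protocol satisfies
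$$\mathbf P_0[\text{accept}]-\mathbf P_1[\text{accept}]\ge1/2.\tag{3}$$
We fix the public coins to a value for which (3) still holds.

The term $\sqrt d/\varepsilon^2$ in Theorems 3 and 4 is the centralized bound. The other term in each theorem is at most $d/\varepsilon^4$. If $ndv^2>1/6$, then $n=\Omega(d/\varepsilon^4)$ and there is nothing left to prove. We therefore assume
$$ndv^2\le1/6.\tag{4}$$
We will also use
$$\mathrm{KL}\big(\mathcal G(0,(1+v)\mathbb I_d)\,\|\,\mathcal G(0,\mathbb I_d)\big)=\tfrac d2\big(v-\log(1+v)\big)\le dv^2/4.\tag{5}$$

## 3. Upper Bounds

Both protocols use the photon cutoff
$$m=\Big\lfloor\frac{\ell}{4\lceil\log_2(d+1)\rceil}\Big\rfloor=\Theta(\ell/\log d),\qquad m\le d.$$
Both also use a group size $h$ with $C_1\le h\le3C_1d/\varepsilon^2$, where $C_1\ge10^4$ is a sufficiently large absolute constant. We choose $C_0$ after $C_1$. Since $m=\Omega(C_0\log(2d/\varepsilon))$, we can ensure that
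$$he^{-m/2}\le10^{-4}.\tag{6}$$

Let $\pi_k$ return the first $k$ coordinates after a uniformly random rotation of $\mathbb R^d$. By Lemma 19 of Acharya et al. (2020), for every $\mu$ and $1\le k\le d$,
$$\Pr\big[\|\pi_k\mu\|^2\ge k\|\mu\|^2/(20d)\big]\ge1/2.\tag{7}$$
Their one-bit protocol takes care of strong signals.

**Lemma 6 (Reduction to Weak Signals)** *Suppose a protocol with $O(h)$ users rejects $\mu=0$ with probability at most $1/10$, and rejects every $\mu$ with $\varepsilon^2\le\|\mu\|^2\le d/h$ with probability at least $1/5$. Then a protocol of the same kind solves Gaussian mean testing with $O(h)$ users.*

**Proof** Repeat the protocol a constant number of times with fresh users, and threshold the fraction of rejections at $3/20$. This reduces both errors to $1/20$ on the stated range.

Separately, let $O(h)$ users send the sign of $\pi_1X_j$, for a public $\pi_1$. These signs are unbiased when $\mu=0$. When $\|\mu\|^2>d/h$, they have bias $\Omega(1/\sqrt h)$ with probability at least $1/2$, by (7). A constant number of repetitions distinguishes these two cases with error $1/20$. Reject if either test rejects. ∎

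### 3.1. Two-Visit Upper Bound

The server keeps a register $\mathcal F_d$ that contains too many photons to transmit. A user can still displace it, by acting on a small fraction that the server splits off.

**Lemma 7 (Remote Displacement)** *Let a user hold $w\in\mathbb C^d$, and let the server choose $s\in[0,1]$ and $\omega$ with $|\omega|=1$. One ideal visit applies $D(\omega sw)$ to the server's register. If that register is in state $|\alpha\rangle$, both messages are coherent states with amplitudes of norm at most $s\|\alpha\|+\|w\|$. The choice of $\omega$ may be controlled coherently by a qubit of the server.*

**Proof** First take $\omega=1$. The server adjoins a fresh register $|0\rangle$, applies $B_s$, and sends the new register. The user applies $D(w)$ and returns it. The server then applies $B_s^{-1}$. The state evolves as
$$|\alpha\rangle|0\rangle\mapsto|c\alpha\rangle|s\alpha\rangle\mapsto e^{i\operatorname{Im}\langle\alpha,sw\rangle}|c\alpha\rangle|s\alpha+w\rangle\mapsto e^{i\operatorname{Im}\langle\alpha,sw\rangle}|\alpha+sw\rangle|cw\rangle .$$
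The last vector is $D(sw)|\alpha\rangle\otimes|cw\rangle$.

For general $\omega$, the server applies $R_{\bar\omega}$ to its register before the visit and $R_\omega$ after it. The leftover state $|cw\rangle$ depends on neither $\alpha$ nor $\omega$, so superpositions over both are preserved. ∎

Set
$$h=\Big\lceil C_1\Big(\Big(\frac d{m\varepsilon^2}\Big)^{2/3}+\frac{\sqrt d}{\varepsilon^2}\Big)\Big\rceil,\qquad\theta=\frac1{h\varepsilon},\qquad\kappa=\frac1{32}\sqrt{\frac md},\qquad s=\frac\theta\kappa .$$
Then $s^2=1024d/(mh^2\varepsilon^2)\le1$. Take two disjoint groups $A$ and $B$ of $h$ users each, with sample sums $S_A$ and $S_B$. In every visit, user $j$ acts as in Lemma 7 with $w=\kappa X_j$.

> **Algorithm 1: Mean testing with two visits**
>
> 1. The server draws $\lambda$ uniformly from $[0,1]$. It prepares $|0\rangle\in\mathcal F_d$ and a control qubit in the uniform superposition of two basis states, labeled $\zeta=\pm1$.
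> 2. It visits each $j\in A$ with parameters $(s,\omega=\zeta)$, applying $D(\zeta\theta X_j)$.
> 3. It visits each $j\in B$ with parameters $(\lambda s,\omega=i)$, applying $D(i\lambda\theta X_j)$.
> 4. It visits each $j\in A$ again, in reverse order, with parameters $(s,\omega=-\zeta)$, applying $D(-\zeta\theta X_j)$.
> 5. It measures whether the control qubit is still in its initial state, and rejects if it is not.

**Proof of Theorem 1** *The ideal protocol.* Displacements within one step compose without a phase. By (2), steps 2–4 therefore leave the register in the state
$$e^{i\zeta\lambda\varphi}\,|i\lambda\theta S_B\rangle,\qquad\text{where }\varphi=2\theta^2\langle S_A,S_B\rangle .$$
Only the phase depends on $\zeta$, so the protocol rejects with probability $\sin^2(\lambda\varphi)$.

The statistic $\langle S_A,S_B\rangle$ has mean $h^2\|\mu\|^2$ and variance $h^2d+2h^3\|\mu\|^2$. If $\mu=0$, the rejection probability is at most
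$$\mathbb E\varphi^2=\frac{4d}{h^2\varepsilon^4}\le\frac1{20}.$$
If $\|\mu\|\ge\varepsilon$, Chebyshev's inequality gives
$$\Pr[\varphi<1]\le\Pr\Big[\langle S_A,S_B\rangle<\frac{h^2\|\mu\|^2}2\Big]\le\frac{4d}{h^2\varepsilon^4}+\frac8{h\varepsilon^2}\le\frac1{10}.$$
For $\varphi\ge1$ we have $\mathbb E_\lambda\sin^2(\lambda\varphi)=\frac12-\frac{\sin2\varphi}{4\varphi}\ge\frac14$. The rejection probability is thus at least $9/40$.

*Truncation.* Assume $\|\mu\|^2\le d/h$. Gaussian concentration gives $\Pr[\|Z_j\|>3\sqrt d]\le e^{-2d}$. By Doob's inequality, the partial sums of the $Z_j$ in one group all have norm at most $30\sqrt{hd}$, except with probability $1/900$.

Hence, except with probability $2he^{-2d}+2/900$, every sample has norm at most $4\sqrt d$, and every partial sum of the samples in either group has norm at most $31\sqrt{hd}$. Fix such samples.

Between visits, and for either value of $\zeta$, the register is in a coherent state. Its amplitude is $\zeta\theta$ times a partial sum over $A$, plus $i\lambda\theta$ times a partial sum over $B$. This has norm at most $62\theta\sqrt{hd}$. By Lemma 7 and the choice of $h$, every message has amplitude of norm at most
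$$62s\theta\sqrt{hd}+4\kappa\sqrt d=\frac{1984\,d}{\sqrt m\,h^{3/2}\varepsilon^2}+\frac{\sqrt m}8\le\frac{\sqrt m}4 .$$
By (1), Lemma 5 applies with $M=6h$ and $\beta=e^{-m}$. Including the exceptional samples and using (6), truncation changes the rejection probability by less than $1/100$.

Each user now exchanges at most $4m\lceil\log_2(d+1)\rceil\le\ell$ qubits. The server's operations conserve photon number and it receives at most $3hm$ photons, so its registers are finite-dimensional. Each user applies a channel between finite-dimensional message spaces. Lemma 6 completes the proof. ∎

### 3.2. Simultaneous Upper Bound

Now set
$$h=\Big\lceil C_1\Big(\Big(\frac d{\sqrt m\,\varepsilon^2}\Big)^{4/5}+\frac{\sqrt d}{\varepsilon^2}\Big)\Big\rceil,\qquad k=\min\Big(d,\Big\lfloor\frac{m\sqrt h}{100}\Big\rfloor\Big),\qquad\eta^2=\frac1{4\sqrt h}.$$
For large $C_1$, these satisfy $k\ge m$ and $h\sqrt k\ge16000\,d/\varepsilon^2$. Let $g$ be the square root of the standard Gaussian density on $\mathbb R^k$.

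> **Algorithm 2: Simultaneous mean testing with entanglement**
>
> 1. The parties share $\int g(p)\,|p\rangle\otimes|i\eta p\rangle^{\otimes h}\,dp$. The server holds the first register, $L^2(\mathbb R^k)$, and each of the $h$ users holds one register $\mathcal F_k$.
> 2. User $j$ computes $x_j=\pi_kX_j$ for a public $\pi_k$, applies $D(\eta x_j)$, and sends its register.
> 3. Controlled on $p$, the server applies $D(-i\eta p)$ to every received register.
> 4. The server applies the Fourier transform, with kernel $e^{i\langle y,p\rangle}$, to its own register and measures $y$. It rejects if $2\|y\|^2>k+10\sqrt k$.

**Proof of Theorem 2** *The ideal protocol.* By (2), the received registers are in the states $|\eta x_j\rangle$ after step 3. These do not depend on $p$. The server's own register then has wave function $g(p)e^{-2i\eta^2\langle p,\sum_jx_j\rangle}$.

Since $g(p)\propto e^{-\|p\|^2/4}$, the outcome $y$ has law $\mathcal G(2\eta^2\sum_jx_j,\frac14\mathbb I_k)$ given the samples. Averaging over the samples gives
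$$\sqrt2\,y\sim\mathcal G(\nu,\mathbb I_k),\qquad\nu=\sqrt{h/2}\;\pi_k\mu .$$
So $2\|y\|^2$ has mean $k+\|\nu\|^2$ and variance $2k+4\|\nu\|^2$.

By Chebyshev's inequality, $\mu=0$ is rejected with probability at most $1/50$. If $\|\mu\|\ge\varepsilon$, then (7) shows that $\|\nu\|^2\ge hk\varepsilon^2/(40d)\ge400\sqrt k$ with probability at least $1/2$. In that case the test rejects with probability at least $19/20$.

*Truncation.* Assume $\|\mu\|^2\le d/h$, so that $\mathbb E\|\pi_k\mu\|^2\le k/h$. Except with probability $1/h+he^{-2k}$, every $x_j$ has norm at most $4\sqrt k$. Fix such inputs.

Given $p$, the $j$-th message is $|\eta(x_j+ip)\rangle$ up to a phase. If $\|p\|\le3\sqrt k$, its amplitude has squared norm at most $25k\eta^2\le m/16$. The remaining values of $p$ have weight at most $e^{-2k}$. So Lemma 5 applies with $M=h$ and $\beta=2e^{-m}$. Altogether the rejection probability changes by less than $1/100$.

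Each user teleports its truncated register, which takes $2m\lceil\log_2(k+1)\rceil\le\ell$ classical bits. Finally, replace the shared vector by a close one supported on a product of finite-dimensional subspaces, and compress all measurements to those subspaces. This changes the probabilities by an arbitrarily small amount, uniformly in the inputs. Lemma 6 completes the proof. ∎

## 4. Lower Bounds

Both proofs introduce the common mean one user at a time. Each such step changes one row and column of the $n\times n$ covariance matrix of the users. If the mean has variance $v$ per coordinate, the change has operator norm only $O(v\sqrt n)$.

### 4.1. Interactive protocols

Let $f(x_1,\dots,x_n)\in[0,1]$ be the acceptance probability of an interactive protocol on fixed inputs. We show that its expectation responds slowly to a correlation between one user and the others.

**Lemma 8 (Sensitivity to Correlation)** *Fix a user $t$ and $\sigma>0$. Let the other inputs $X_{-t}$ be random, and let $V\sim\mathcal G(0,\mathbb I_d)$ be a function of them. Let $Z\sim\mathcal G(0,\mathbb I_d)$ be independent of $X_{-t}$. For $r\in[-1,1]$, let $F(r)=\mathbb Ef(X)$ when $X_t=\sigma(rV+\sqrt{1-r^2}\,Z)$. Then*
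$$|F(r)-F(0)|\le6\ell|r| .$$

**Proof** Regard user $t$ as one party and everyone else as a second party. Purify the shared state to a unit vector $\Psi$, and all operations to isometries. Expand each of the at most $\ell$ qubits exchanged between the two parties in the computational basis. The final state takes the form
$$\sum_{w}\big(A_w(x_t)\otimes B_w(x_{-t})\big)\Psi,$$
where there are at most $2^\ell$ terms and the $A_w,B_w$ are contractions. If $E$ is the server's accepting projection, then
$$f(x)=\sum_{w,w'}\big\langle(A_w^\dagger A_{w'}\otimes I)\Psi,\ (I\otimes B_{w'}^\dagger EB_w)\Psi\big\rangle .$$
Taking direct sums over $(w,w')$ gives $f(x)=\langle a(x_t),b(x_{-t})\rangle$, with $\|a\|,\|b\|\le2^\ell$ everywhere.

Expand the vector-valued functions $z\mapsto a(\sigma z)$ and $z\mapsto\mathbb E[b(X_{-t})\mid V=z]$ in orthonormal Hermite polynomials. Correlation $r$ multiplies the part of degree $j$ by $r^j$. By Cauchy–Schwarz and Parseval,
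$$F(r)=\sum_{j\ge0}c_jr^j,\qquad\sum_j|c_j|\le4^\ell .$$
The coefficients are real because $F$ is real.

Let $q$ be the truncation of this series at degree $2\ell$. For $|r|\le1/2$,
$$|F(r)-q(r)|\le4^\ell|r|^{2\ell+1}\le|r| .$$
Since $0\le F\le1$, it follows that $|q-\frac12|\le1$ on $[-\frac12,\frac12]$. Bernstein's inequality for polynomials gives
$$|q'(r)|\le\frac{2\ell}{\sqrt{1/4-r^2}}\le5\ell\qquad\text{for }|r|\le1/4.$$
On this interval, $|F(r)-F(0)|\le(5\ell+1)|r|\le6\ell|r|$. For $|r|>1/4$ the claim holds because $6\ell|r|>1$. ∎

**Lemma 9** *Under (4), every interactive protocol satisfies*
$$\big|\mathbb E_{\mathbf P_1}f-\mathbb E_{\mathbf P_0}f\big|\le6\ell vn^{3/2}+1/4 .$$

**Proof** Define hybrid laws $\mathbf H_0,\dots,\mathbf H_n$. Under $\mathbf H_t$, the first $t$ users receive $\mu+Z_j$ for a common $\mu\sim\mathcal G(0,v\mathbb I_d)$. The others receive independent draws from $\mathcal G(0,(1+v)\mathbb I_d)$. Then $\mathbf H_n=\mathbf P_1$ and $\mathbf H_1=\mathbf H_0$.

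For $t\ge2$, the law of $X_{-t}$ is the same under $\mathbf H_{t-1}$ and $\mathbf H_t$. The vector
$$V=\frac{X_1+\dots+X_{t-1}}{\sqrt{(t-1)(1+(t-1)v)}}$$
is standard Gaussian. Under $\mathbf H_t$, symmetry shows that the Gaussian regression of $X_t$ on $X_{-t}$ is a multiple of $V$. So $\mathbf H_t$ is the law in Lemma 8 with $\sigma^2=1+v$ and
$$r=\frac{v\sqrt{t-1}}{\sqrt{(1+v)(1+(t-1)v)}}\le v\sqrt n .$$
The law $\mathbf H_{t-1}$ corresponds to $r=0$. Summing Lemma 8 over $t$ gives $|\mathbb E_{\mathbf H_n}f-\mathbb E_{\mathbf H_0}f|\le6\ell vn^{3/2}$.

By (4), (5) and Pinsker's inequality, the total variation distance between $\mathbf H_0$ and $\mathbf P_0$ is at most $\sqrt{ndv^2/8}<1/4$. ∎

**Proof of Theorem 3** Lemma 9 and (3) give $\ell vn^{3/2}\ge1/24$. Substitute $v=100\varepsilon^2/d$. ∎

The proof only uses the number of qubits that enter or leave each user. It therefore also covers protocols in which users talk directly to each other.

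### 4.2. One-visit protocols

Let $Q_t$ consist of the server's registers just after user $t$ replies, together with the entanglement shares of users $t+1,\dots,n$. Let $Q_0$ be the initial shared state. Write $Q_t=(Y_t,R_t)$, where $Y_t$ is the $\ell$-qubit reply and $R_t$ is the rest. We use two properties.

(a) $Q_t$ is obtained from $Q_{t-1}$ by a channel that depends only on $x_t$.

(b) The reduced state of $R_t$ depends only on $x_1,\dots,x_{t-1}$, since user $t$ does not act on $R_t$.

The messages need not be independent given $\mu$, so we cannot simply add up their individual contributions. The following inequality replaces that step.

**Lemma 10 (Information about a Common Mean)** *Let $\mu\sim\mathcal G(0,u\mathbb I_d)$ with $u\le1/(6n)$, and let $X_j=\mu+Z_j$. Every one-visit protocol with $n$ users satisfies*
$$I(\mu;Q_n)\le6u\ell n^{3/2}.$$

**Proof** Let $\mathbf 1_t\in\mathbb R^n$ be the indicator of the first $t$ users. The inputs have covariance $\Sigma\otimes\mathbb I_d$, where $\Sigma=\mathbb I_n+u\mathbf 1_n\mathbf 1_n^\top$.

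For $0\preceq K\preceq\Sigma$, write $X=U+W$, where $U$ and $W$ are independent centered Gaussians with covariances $(\Sigma-K)\otimes\mathbb I_d$ and $K\otimes\mathbb I_d$. We think of $U$ as revealed and $W$ as hidden. Define
$$\Phi_t(K)=H(Q_t\mid U),\qquad\Gamma_t(K)=H(Y_t\mid R_t,U).$$
These functions have three properties.

(i) $|\Gamma_t(K)|\le\ell\log2$.

(ii) If $K\preceq K'$, then $\Gamma_t(K)\le\Gamma_t(K')$. To see this, write $U=U'+\Delta$, where $\Delta$ is independent of $U'$ and has covariance $(K'-K)\otimes\mathbb I_d$. Then $\Gamma_t(K)=H(Y_t\mid R_t,U',\Delta)\le H(Y_t\mid R_t,U')$.

(iii) The difference $\Phi_t(K)-\Gamma_t(K)=H(R_t\mid U)$ depends only on the upper-left $(t-1)\times(t-1)$ block of $K$. This follows from (b).

Now put
$$K_t(s)=s\mathbb I_n+u\mathbf 1_t\mathbf 1_t^\top,\qquad\delta=2u\sqrt n .$$
For $0\le s\le\frac12+\delta$ we have $0\preceq K_t(s)\preceq\mathbb I_n\preceq\Sigma$, because $u\le1/(6n)$. For $s\in[0,\frac12]$ define
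$$J_t(s)=\Phi_t(K_t(s))-\Phi_t(K_0(s)).$$
Then $J_0(s)=0$. Also $J_n(s)=I(\mu;Q_n\mid U)$, where $U$ is a part of the noise with variance $1-s$ per coordinate. This $U$ is independent of $\mu$, so
$$J_n(s)\ge I(\mu;Q_n).\tag{8}$$

To compare $J_t$ with $J_{t-1}$, we split it as
$$J_t(s)=\big[\Phi_t(K_{t-1}(s))-\Phi_t(K_0(s))\big]+\big[\Phi_t(K_t(s))-\Phi_t(K_{t-1}(s))\big].$$

*The first bracket.* The decomposition for $K_{t-1}(s)$ can be written as
$$X_j=U_j+\nu\,\mathbb 1\{j<t\}+\sqrt s\,Z'_j,$$
where $\nu\sim\mathcal G(0,u\mathbb I_d)$, the standard Gaussians $Z'_j$, and $U$ are independent. The first bracket equals $I(\nu;Q_t\mid U)$.

Given $U$, the input $X_t$ is independent of $\nu$ and of the earlier inputs. By (a), $Q_t$ is then obtained from $Q_{t-1}$ by a channel that depends only on $U$. Data processing bounds the first bracket by $I(\nu;Q_{t-1}\mid U)=J_{t-1}(s)$.

*The second bracket.* The matrices $K_t(s)$ and $K_{t-1}(s)$ have the same upper-left $(t-1)\times(t-1)$ block. By (iii), the second bracket equals $\Gamma_t(K_t(s))-\Gamma_t(K_{t-1}(s))$. Moreover,
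$$K_t(s)-K_{t-1}(s)=u\big(e_t\mathbf 1_{t-1}^\top+\mathbf 1_{t-1}e_t^\top+e_te_t^\top\big)\preceq u(\sqrt{t-1}+1)\,\mathbb I_n\preceq\delta\,\mathbb I_n .$$
Thus $K_t(s)\preceq K_{t-1}(s+\delta)$. Let $\gamma_t(s)=\Gamma_t(K_{t-1}(s))$, which is nondecreasing by (ii). Again by (ii), the second bracket is at most $\gamma_t(s+\delta)-\gamma_t(s)$.

*Averaging over $s$.* We have shown that
$$J_t(s)-J_{t-1}(s)\le\gamma_t(s+\delta)-\gamma_t(s).$$
The right side may be large for a particular $s$. On average it is small, because (i) gives
$$\int_0^{1/2}\big(\gamma_t(s+\delta)-\gamma_t(s)\big)\,ds=\int_{1/2}^{1/2+\delta}\gamma_t-\int_0^\delta\gamma_t\le2\delta\ell\log2 .$$
Sum over $t$ and use (8) to get $\frac12I(\mu;Q_n)\le2n\delta\ell\log2$. The lemma follows since $8\log2<6$. ∎

To pass from information to testing, we apply the lemma to the part of $\mu$ that the next user's sample predicts. That part has variance about $v^2$, which is much smaller than $v$.

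**Proof of Theorem 4** Let $\rho_t$ and $\sigma_t$ be the average states of $Q_t$ under $\mathbf P_1$ and $\mathbf P_0$. Under $\mathbf P_0$, the sample $X_t$ is independent of $Q_{t-1}$. Apply data processing to the channel $(X_t,Q_{t-1})\mapsto Q_t$ given by (a), and expand the relative entropy to a product state. With (5), this gives
$$\mathrm{KL}(\rho_t\|\sigma_t)\le\mathrm{KL}(\rho_{t-1}\|\sigma_{t-1})+I(X_t;Q_{t-1})+dv^2/4,\tag{9}$$
where the mutual information is computed under $\mathbf P_1$.

Write $\mu=\hat\mu+\mu'$ with $\hat\mu=vX_t/(1+v)$. The variables $\hat\mu,\mu',Z_1,\dots,Z_{t-1}$ are independent. Each coordinate of $\hat\mu$ has variance $u=v^2/(1+v)$, and $u\le1/(6n)$ by (4).

Given $\mu'$, the first $t-1$ users receive $\hat\mu+Z_j$ plus a fixed shift. We absorb this shift into their operations and regard all of $Q_{t-1}$ as belonging to the server. Lemma 10 then yields
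$$I(X_t;Q_{t-1})=I(\hat\mu;Q_{t-1})\le I(\hat\mu;Q_{t-1}\mid\mu')\le6v^2\ell n^{3/2}.$$

Now sum (9) over $t$, starting from $\rho_0=\sigma_0$. By (3), Pinsker's inequality and (4),
$$\tfrac12\le\mathrm{KL}(\rho_n\|\sigma_n)\le6v^2\ell n^{5/2}+\tfrac1{24}.$$
Hence $n^{5/2}=\Omega(d^2/(\ell\varepsilon^4))$, as claimed. ∎

## 5. Connections and Conjectures

Our lower bounds do not follow merely from the fact that a shared resource cannot transmit information. Consider a device that gives each user one bit, with the bits uniformly random subject to their parity being the decision of the centralized test. Every proper subset of the bits is uniform whatever the inputs, so the device is non-signaling. Yet it attains $O(\sqrt d/\varepsilon^2)$ users with $\ell=1$, an instance of the collapse observed by van Dam (2013). The exponents $4/5$ and $2/3$ are therefore specific to quantum theory. In this respect Theorem 4 resembles information causality (Pawłowski et al., 2009): its proof assigns an entropy to the part of the shared resource that has not yet been used.

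Theorem 3 counts the qubits a user receives as well as those it sends, while Theorem 4 counts only those it sends. We expect that long messages from the server do not help in the interactive setting either.

**Conjecture 11** *Up to logarithmic factors, Theorem 3 remains true when only the qubits sent by each user are counted.*

Lemma 8 cannot prove this. It merges all other parties into one, and that party could then send all its inputs to the remaining user.

Two further questions remain. One is whether the logarithmic factors in Theorems 1 and 2 are necessary. The other is the correct exponent for constant $\ell$, where our lower bounds still hold but our protocols do not apply.

## References

J. Acharya, C. L. Canonne, and H. Tyagi. Distributed signal detection under communication constraints. In *COLT*, 2020.

J. M. Arrazola and N. Lütkenhaus. Quantum communication with coherent states and linear optics. *Physical Review A*, 90:042335, 2014.

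Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8(5):577–606, 2002.

M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*, 2016.

C. L. Canonne and Nimitt. Distributed Gaussian mean testing under communication constraints: messages, samples, and coins. arXiv:2605.29426, 2026.

K. Chen, M. Doosti, R. Sweke, and C. Wadhwa. Distributed quantum property testing with quantum carrier pigeons. arXiv:2609.08864, 2026.

I. Diakonikolas, D. M. Kane, and A. Pensia. Gaussian mean testing made simple. In *SOSA*, 2023.

D. Gilboa, H. Michaeli, D. Soudry, and J. R. McClean. Exponential quantum communication advantage in distributed inference and learning. arXiv:2310.07136, 2023.

L. K. Grover. Quantum telecomputation. arXiv:quant-ph/9704012, 1997.

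U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019.

S. P. Jordan. Fast quantum algorithm for numerical gradient estimation. *Physical Review Letters*, 95:050501, 2005.

J.-H. Jung, S.-H. Nam, and S.-H. Lee. Quantum advantage in privacy-preserving hypothesis testing via entanglement-assisted classical communication. arXiv:2611.34029, 2026.

I. Kremer. *Quantum Communication*. Master's thesis, Hebrew University of Jerusalem, 1995.

N. Linial and A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Structures & Algorithms*, 34(3):368–394, 2009.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4):385–403, 2008.

A. Nayak and F. Wu. The quantum query complexity of approximating the median and related statistics. In *STOC*, 1999.

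M. Pawłowski, T. Paterek, D. Kaszlikowski, V. Scarani, A. Winter, and M. Żukowski. Information causality as a physical principle. *Nature*, 461:1101–1104, 2009.

A. A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 67(1):145–159, 2003.

O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *NeurIPS*, 2014.

A. Sørensen and K. Mølmer. Entanglement and quantum computation with ions in thermal motion. *Physical Review A*, 62:022311, 2000.

B. Szabó, L. Vuursteen, and H. van Zanten. Optimal high-dimensional and nonparametric distributed testing under communication constraints. *Annals of Statistics*, 51(3), 2023.

H. Tang, B. Li, G. Wang, H. Xu, C. Li, A. Barr, P. Cappellaro, and J. Li. Communication-efficient quantum algorithm for distributed machine learning. arXiv:2209.04888, 2022.

W. van Dam. Implausible consequences of superstrong nonlocality. *Natural Computing*, 12(1):9–12, 2013.

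C. Weedbrook, S. Pirandola, R. García-Patrón, N. J. Cerf, T. C. Ralph, J. H. Shapiro, and S. Lloyd. Gaussian quantum information. *Reviews of Modern Physics*, 84:621, 2012.

M. M. Wilde. *Quantum Information Theory*. Cambridge University Press, second edition, 2017.

A. C.-C. Yao. Quantum circuit complexity. In *FOCS*, 1993.

X. Zhao, Y. Yang, and G. Chiribella. Quantum metrology with indefinite causal order. *Physical Review Letters*, 124:190503, 2020.

Q. Zhuang, Z. Zhang, and J. H. Shapiro. Distributed quantum sensing using continuous-variable multipartite entanglement. *Physical Review A*, 97:032329, 2018.
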